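\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}

\begin{document}
\sloppy

\title{Secure Summation Without Randomness:\\ Exact Leakage for the XOR of Uniform Bits\\ at One Party}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Abbe proposed a model of secure computation in which $m$ honest-but-curious parties have memoryless data and private channels, but no randomness. They gave a three-party protocol for the XOR of suitably correlated sources, and asked for converses and for results on the real sum. We determine how little must leak in this model when the inputs are independent uniform bits and one party computes their XOR. For $t+k<m$, the least achievable leakage about $k$ inputs to $t$ other colluding parties is exactly $k\max(0,2t+k-m)/(m-1)$ bits per letter. Thus every single input can be protected if and only if a majority is honest, and no correlation is needed. One linear protocol is optimal for all $t$ and $k$, and the converse covers all deterministic interactive protocols. When all parties get the XOR we give bounds, which meet for three parties. For the real sum of independent uniform bits at one party, the leakage rate is zero if $2t+k+4t\log_2(2m)\le m$ and positive if $2t\ge m+2$.
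\end{abstract}

\section{Introduction}
Suppose that $m$ parties each hold a long string of private bits, and that one of them is to learn the XOR of the strings. If the parties can toss coins, one-time pads solve the problem against coalitions of any size \cite{ck}. Now take the coins away, so that every message is a function of the data. How much of the data can still be hidden?

This is the discrete memoryless model of Lee and Abbe \cite[Sec.~IV]{la}. They call a protocol secure if no party can reconstruct the whole input of another. For three parties they obtain such a protocol from polar codes, when two of the sources satisfy $H(X,Y)>2H(X\oplus Y)$, and they regard correlation as the resource that replaces randomness. They leave open converses for the XOR, and any result for other functions, beginning with the real sum.

We first observe that their security requirement can be met whenever the outputs themselves do not violate it (Proposition~\ref{prop:weak}). To see how far their result can be improved, we therefore measure the information that $t$ colluding parties gain about the inputs of $k$ others, where $t+k<m$. For the XOR of independent uniform bits, delivered to one party, the optimal leakage per letter is
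\begin{equation}\label{eq:intro}
\frac{k\,(2t+k-m)^+}{m-1}
\end{equation}
(Theorem~\ref{thm:main}). When $2t+k\le m$, our protocol leaks a number of bits that does not grow with the length of the data. When $2t\ge m$, every deterministic protocol leaks a constant fraction of some input to some coalition. Without coins, then, even the XOR needs an honest majority. The same formula, multiplied by the entropy of the XOR, holds for the $m$-party version of the correlated source of K\"orner and Marton \cite{km}.

If all parties get the XOR of these sources, zero leakage is achievable exactly when $2t+k<m$, except that we do not settle the case $k=1$, $m=2t+1\ge5$ (Theorem~\ref{thm:all}). For three parties who all get the output, as in \cite{la}, and independent uniform bits, the optimal leakage is $1/3$. Finally, we show that the data can supply the coins of any perfectly private protocol whose coin rate is small enough (Theorem~\ref{thm:coins}), and we apply this to the real sum.

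Earlier converses show that randomness is indispensable if all inputs are to be hidden jointly. Data, Dey, Mishra and Prabhakaran \cite{ddmp} proved this for the XOR of a doubly symmetric binary pair, and general three-party bounds are in \cite{dpp}. Sun \cite{sun} recently showed that interactive summation of uniform inputs against $t$ colluders has optimal total randomness rate $t(m-1)/(m-t)$. The requirement that only prescribed sets of inputs be hidden from prescribed coalitions is that of Li, Zhao and Sun \cite{lzs}. In their model each party sends one message to a server, and a key of positive rate is always needed. In a similar one-hop model, Chou, Kliewer and Yener \cite{cky} trade leakage against randomness, and without randomness everything leaks. By \eqref{eq:intro}, interaction over private channels removes the need for keys exactly when $2t+k\le m$.

Several of our tools are borrowed. Using one message to mask another goes back to Carleial and Hellman \cite{ch} and underlies weakly secure network coding \cite{bn}. Transfer matrices of linear networks are from \cite{kmed}. Cauchy matrices and averaging over coalitions also appear in \cite{sun}, and the information in a party's view is studied in \cite{kru}. Our converse rests on a balance inequality: what the protected parties send to the coalition leaks, except to the extent that they receive new information from the remaining parties. Our protocol is designed to make this inequality tight.

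\section{Notation}
We write $[m]=\{1,\dots,m\}$ and $a^+=\max(a,0)$. Logarithms are binary and $h$ is the binary entropy function. The vector $(\xi_1,\dots,\xi_m)$ has law $\mu$ on $\{0,1\}^m$. Party $P_j$ holds the sequence $X_j$ of $j$-th coordinates of $n$ independent copies of this vector. For $A\subseteq[m]$ we put $X_A=(X_j)_{j\in A}$, and ${\sim}j$ denotes $[m]\setminus\{j\}$. For a function $f$ on $\{0,1\}^m$, the letter $f$ also denotes $f(\xi_1,\dots,\xi_m)$, and $F$ is the sequence of its $n$ values. In asymptotic statements $n\to\infty$ with $m$ fixed.

Throughout, $(T,J,R)$ is a partition of $[m]$ into a coalition $T$, a protected set $J$ and a remainder $R$. Their sizes $t,k,r$ are all at least $1$. Note that $2t+k-m=t-r$.

\section{Deterministic multi-party computations}
\begin{definition}
A \emph{deterministic protocol} is a finite list of messages $M_1,M_2,\dots$. Message $M_\ell$ goes over a private channel from a fixed sender $s_\ell$ to a fixed receiver $d_\ell\ne s_\ell$. It is a function of the sender's input and of the messages that the sender has already received. The \emph{view} $V_A$ of a set $A$ consists of $X_A$ and all messages sent or received by members of $A$. A sequence of protocols, indexed by $n$, is \emph{accurate} if each party that is to get an output can compute it from its view with error probability tending to $0$.
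\end{definition}

The number and length of the messages are unrestricted. A schedule that depends on the data is covered by letting every ordered pair speak at every time, with silence as one of the symbols.

In \cite{la}, an accurate sequence is \emph{asymptotically secure} if no $P_i$ can recover any $X_j$, $j\neq i$, with vanishing error probability. This notion has a simple characterization.

\begin{prop}\label{prop:weak}
Suppose that $P_i$ is to get the letterwise function $f_i$, for $i\in[m]$. An accurate and asymptotically secure sequence of deterministic protocols exists if and only if $H(\xi_j|\xi_i,f_i)>0$ for all $i\ne j$.
\end{prop}
\begin{proof}
If $H(\xi_j|\xi_i,f_i)=0$, then $P_i$ recovers $X_j$ from its input and output. Conversely, cut the data into $m$ nearly equal blocks, and let $P_j$ act as a trusted party on block $j$. The blocks are independent, so $H(X_j|V_i)\ge\lfloor n/m\rfloor H(\xi_j|\xi_i,f_i)$. By Fano's inequality, the error probability of any estimate of $X_j$ by $P_i$ stays bounded away from $0$.
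\end{proof}

This protocol shows each party a constant fraction of every input, and the polar protocol of \cite{la} shows one party hashes of linear length. The next definition measures such losses.

\begin{definition}
Let $F_T=F$ if a member of $T$ is to get the output $F$, and let $F_T$ be constant otherwise. The \emph{leakage} of a protocol $\Pi$ is
\[
\LL_{t,k}(\Pi)=\max_{(T,J,R)} I(X_J;V_T\,|\,X_T,F_T).
\]
The \emph{optimal leakage rate} is the infimum of $\limsup_n \LL_{t,k}(\Pi_n)/n$ over accurate sequences of deterministic protocols. We denote it by $\lambda_{t,k}$ when only $P_m$ gets $F$, and by $\lambda^{\mathrm{all}}_{t,k}$ when every party does.
\end{definition}

\section{The XOR function}
For $0<p<1$, let $\mu_p$ give mass $2^{1-m}p$ to each vector of odd weight and $2^{1-m}(1-p)$ to each vector of even weight. Under $\mu_p$ the XOR is Bernoulli$(p)$, and any $m-1$ of the bits are jointly uniform and independent of the XOR. The law $\mu_{1/2}$ is uniform.

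\begin{thm}\label{thm:main}
Let $f$ be the XOR, $\mu=\mu_p$, $t,k\ge1$ and $t+k<m$. Then
\[
\lambda_{t,k}=\frac{k\,(2t+k-m)^+}{m-1}\,h(p).
\]
One sequence of protocols with linear messages attains this value for all $(t,k)$ simultaneously. For $p=1/2$ it makes no errors and satisfies
\[
\LL_{t,k}(\Pi_n)\le n\lambda_{t,k}+2m^2\lceil\log 3m\rceil\quad\text{for all }n.
\]
\end{thm}

\begin{remark}
For $t=1$ and $p=1/2$ there is an easy protocol. Pass one bit around a ring without ever resetting it, and let each party add its next input bit on each lap. Then $P_m$ reads off the XORs as differences between successive laps. After the first lap, each bit that a party receives contains a fresh bit from every other party. So it learns at most one bit in total about any $m-2$ other inputs. A ring fails against two colluders, however, since the two neighbors of a party together see its input.
\end{remark}

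We begin with the converse, which we prove for all functions and sources.

\subsection{The converse}
Fix a deterministic protocol. Let $V_A^{<\ell}$ be the view of $A$ just before message $\ell$, and put
\[
w_\ell(A)=H(M_\ell|V_A^{<\ell}),\qquad \phi(A)=H(V_A|X_A).
\]
Enlarging $A$ cannot increase $w_\ell(A)$, and $w_\ell(A)=0$ if $s_\ell\in A$. Write $\sum_{A\to B}$ for the sum over all $\ell$ with $s_\ell\in A$ and $d_\ell\in B$. The chain rule gives
\begin{equation}\label{eq:chain}
\phi(A)=\sum_{A^c\to A}w_\ell(A).
\end{equation}
If the protocols are accurate and some party other than $P_j$ gets $F$, then by Fano's inequality
\begin{align}
\sum_{\ell:\,s_\ell=j}w_\ell({\sim}j)=\phi({\sim}j)&\ge I(F;V_{\sim j}|X_{\sim j})\nonumber\\
&\ge nH(f|\xi_{\sim j})-o(n).\label{eq:release}
\end{align}

\begin{lemma}[Balance inequality]\label{lem:balance}
For every partition $(T,J,R)$,
\begin{align*}
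I(X_J;V_T|X_T)&\ge\phi(T)-\phi(T\cup J)\\
&\ge\sum_{J\to T}w_\ell(T)-\sum_{R\to J}w_\ell(T\cup J).
\end{align*}
\end{lemma}
\begin{proof}
The left side equals $\phi(T)-H(V_T|X_{T\cup J})$, and $V_T$ is part of $V_{T\cup J}$. This gives the first inequality. By \eqref{eq:chain}, the two sides of the second differ by $\sum_{R\to T}\big(w_\ell(T)-w_\ell(T\cup J)\big)\ge0$.
\end{proof}

\begin{prop}\label{prop:converse}
Let $f$ and $\mu$ be arbitrary and let $t>r$. Put
\[
\eta=\frac1{m-1}\sum_{j<m}H(f|\xi_{\sim j}),\qquad
\delta=\max_{(T,J,R)}I(\xi_J;f|\xi_T).
\]
For every accurate sequence of deterministic protocols in which $P_m$ gets $F$,
\begin{equation}\label{eq:uncond}
\max_{(T,J,R)}I(X_J;V_T|X_T)\ge \frac{k(t-r)}{m-1}\,n\eta-o(n).
\end{equation}
Hence both $\lambda_{t,k}$ and $\lambda^{\mathrm{all}}_{t,k}$ are at least $\frac{k(t-r)}{m-1}\eta-\delta$.
\end{prop}
\begin{proof}
The last claim follows from \eqref{eq:uncond}, because
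\begin{equation}\label{eq:cond}
I(X_J;V_T|X_T,F)\ge I(X_J;V_T|X_T)-n\delta .
\end{equation}
Put $\Delta=t-r\ge1$, and write the left side of \eqref{eq:uncond} as $k\Delta y$. We must show that $(m-1)y\ge n\eta-o(n)$. Accuracy does not force $P_m$ to send anything, so we treat its links separately.

Call a set \emph{admissible} for $\ell$ if it contains $d_\ell$ but not $s_\ell$. If $m\in\{s_\ell,d_\ell\}$, let $\alpha_\ell$ be the average of $w_\ell$ over admissible sets of size $t+k$. Otherwise call $\ell$ \emph{ordinary}, and let
\begin{itemize}
\item $\alpha_\ell$ be the average of $w_\ell$ over admissible sets of size $t+k$ that contain $m$;
\item $\alpha'_\ell$ be the average of $w_\ell$ over admissible sets of size $t$ that avoid $m$.
\end{itemize}
Averages of $w_\ell$ can be compared by enlarging a random set. For example, take a uniform set of the second kind, and add $m$ and $k-1$ random further elements other than $s_\ell$. The result is a uniform set of the first kind, so $\alpha'_\ell\ge\alpha_\ell$. Define
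\begin{align*}
b&=\frac{\sum_{\ell\text{ ordinary}}\alpha_\ell}{(m-1)(m-2)},&
b'&=\frac{\sum_{\ell\text{ ordinary}}\alpha'_\ell}{(m-1)(m-2)},\\
\cin&=\frac{\sum_{\ell:\,d_\ell=m}\alpha_\ell}{m-1},&
\cout&=\frac{\sum_{\ell:\,s_\ell=m}\alpha_\ell}{m-1},
\end{align*}
so that $b'\ge b$. Since $\alpha_\ell\ge w_\ell({\sim}s_\ell)$, summing \eqref{eq:release} over $j<m$ gives
\begin{equation}\label{eq:total}
(m-2)b+\cin\ge n\eta-o(n).
\end{equation}

We now average Lemma~\ref{lem:balance} three times, over uniform partitions with $m$ in a prescribed part.

\emph{Case $m\in T$.} An ordinary message goes from $J$ to $T$ with probability $\frac{k(t-1)}{(m-1)(m-2)}$. Given this event, $T$ is a uniform admissible $t$-set containing $m$, so the mean of $w_\ell(T)$ is at least $\alpha_\ell$. These messages contribute at least $k(t-1)b$. In the same way, messages from $J$ to $m$ contribute at least $k\cin$. The sum over $R\to J$ has mean exactly $rkb$. Dividing by $k$,
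\begin{equation}\label{eq:T}
\Delta y\ge(\Delta-1)b+\cin .
\end{equation}

\emph{Case $m\in R$.} The sum over $J\to T$ has mean $ktb'$. Given that an ordinary message goes from $R$ to $J$, the set $T\cup J$ is a uniform admissible $(t+k)$-set avoiding $m$, so the mean of $w_\ell(T\cup J)$ is at most $\alpha'_\ell$. These messages contribute at most $(r-1)kb'$ to the sum over $R\to J$, and those sent by $m$ contribute $k\cout$. Dividing by $k$ and using $b'\ge b$,
\begin{equation}\label{eq:R}
\Delta y\ge(\Delta+1)b-\cout .
\end{equation}

\emph{Case $m\in J$.} The sum over $J\to T$ has mean at least $(k-1)tb'+t\cout$. The sum over $R\to J$ has mean $r(k-1)b+r\cin$. Hence
\begin{equation}\label{eq:J}
k\Delta y\ge(k-1)\Delta b+t\cout-r\cin .
\end{equation}

Suppose that $b>y$. Then \eqref{eq:T} gives $\cin\le y$, and \eqref{eq:R} gives $\cout>y$. The right side of \eqref{eq:J} then exceeds $(k-1)\Delta y+(t-r)y=k\Delta y$, a contradiction. So $b\le y$, and by \eqref{eq:T},
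\[
(m-2)b+\cin\le(m-1-\Delta)b+\Delta y\le(m-1)y .
\]
Together with \eqref{eq:total}, this proves \eqref{eq:uncond}.
\end{proof}

\subsection{The mixing protocol}
The converse suggests that all links should carry the same load, and that each party should mask what it sends with what it has received.

Let $e=\lceil\log3m\rceil$ and let $\F$ be the field with $2^e$ elements. Fix a $2m\times m$ Cauchy matrix $(c_{il})$ over $\F$. All its square submatrices are invertible. Party $P_j$ starts with a \emph{seed}
\[
U_j=\big(U_{ji}[\tau]:i\in[m]\setminus\{j\},\ \tau\in[N]\big)\in\F^{(m-1)N},
\]
which will later be a function of its data. In round $\tau\in[N]$ it sends one symbol $Y_{ji}[\tau]$ to each other party $P_i$. From the symbols that it receives in that round it forms
\[
Z_{ji}[\tau]=\sum_{l\ne j}c_{il}\,Y_{lj}[\tau],\qquad i\in[2m].
\]
We set $Z_{ji}[0]=0$. Round $\tau$ has two steps.
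\begin{enumerate}
\item Every $P_j$ sends to every $P_i$ with $i\notin\{j,m\}$ the symbol
\[Y_{ji}[\tau]=U_{ji}[\tau]+Z_{ji}[\tau-1].\]
\item Every $P_j$ with $j\ne m$ sends to $P_m$ the symbol
\[Y_{jm}[\tau]=U_{jm}[\tau]+Z_{jm}[\tau].\]
\end{enumerate}
Each party receives all its symbols of a round in a single step. By linearity, the vector $D\in\F^{(m-1)N}$ of symbols received by $P_m$ equals $\sum_jG_jU_j$, for square matrices $G_j$ known to everyone.

\begin{lemma}\label{lem:inv}
The matrices $G_1,\dots,G_{m-1}$ are invertible.
\end{lemma}
\begin{proof}
Let $j<m$ and $U_j\neq0$, and set the other seeds to zero. Let $\tau$ be the first round in which $U_j$ has a nonzero symbol. All messages of earlier rounds vanish. In round $\tau$, party $P_m$ receives $U_{jm}[\tau]$ from $P_j$, and $c_{mj}U_{ji}[\tau]$ from each $P_i$ with $i\notin\{j,m\}$. As $c_{mj}\ne0$, we get $D\neq0$.
\end{proof}

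\begin{lemma}\label{lem:unif}
Let $U_R$ be uniform, and fix the other seeds arbitrarily. For each $j\in[m]$ and $\tau\in[N]$, let $W_j[\tau]$ be either the tuple $(Y_{lj}[\tau])_{l\in R\setminus\{j\}}$, or a fixed selection of at most $|R\setminus\{j\}|$ of the symbols $Z_{ji}[\tau]$, $i\in[2m]$. Then all the symbols in all the $W_j[\tau]$ are independent and uniform.
\end{lemma}
\begin{proof}
Consider one step, and condition on the seed symbols used in earlier steps. This fixes all earlier messages, and also the messages of the present step whose senders are outside $R$. The messages of the present step with senders in $R$ are independent and uniform, since each contains its own unused seed symbol.

If $P_j$ receives its symbols of round $\tau$ in this step, then $W_j[\tau]$ is an affine function of $(Y_{lj}[\tau])_{l\in R\setminus\{j\}}$. This function is onto, because every submatrix of a Cauchy matrix has full rank. Different receivers use disjoint sets of messages. So the $W_j[\tau]$ of this step are jointly uniform given the past, and the lemma follows by induction over the steps.
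\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For the XOR under $\mu_p$ we have $\eta=h(p)$ and $\delta=0$. Proposition~\ref{prop:converse} therefore gives the lower bound.

For the direct part we compress linearly, as in \cite{km,la}. Take a binary $\nu\times n$ matrix $\Gamma$ of rank $\nu=nh(p)+o(n)$ such that $F$ can be recovered from $\Gamma F$ with vanishing error probability. For $p=1/2$ take the identity. By Fano's inequality,
\[
\sigma:=\nu-H(\Gamma F)=o(n),
\]
and $\sigma=0$ for $p=1/2$. Let $N=\lfloor\nu/((m-1)e)\rfloor$.
\begin{enumerate}
\item Each $P_j$ reads the first $(m-1)Ne$ bits of $\Gamma X_j$ as a vector $\tilde X_j\in\F^{(m-1)N}$, using a fixed basis of $\F$ over $\F_2$.
\item The parties run the mixing protocol with $U_j=G_j^{-1}\tilde X_j$ for $j<m$, and $U_m=\tilde X_m$.
\item Each $P_j$, $j<m$, sends the remaining bits of $\Gamma X_j$ to $P_m$.
\end{enumerate}
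Party $P_m$ computes $D-G_mU_m+\tilde X_m=\sum_j\tilde X_j$. With the bits of the last step it knows $\Gamma F$, so the protocol is accurate. The protocol does not depend on $t$ or $k$.

Fix $(T,J,R)$, and let $V'_T$ be the view of $T$ before the last step. This view is determined by $X_T$ and the symbols that $T$ receives from outside. Hence
\begin{equation}\label{eq:up}
H(V'_T|X_T)\le t(k+r)Ne .
\end{equation}

Choose $T_0\subseteq T$ of size $\min(t,r)$. Let $W$ consist of all symbols sent from $R$ to $T$, together with the $Z_{ji}[\tau]$ for $j\in J$, $i\in T_0$ and $1\le\tau<N$. Each such $Z_{ji}[\tau]$ is a message from $P_j$ to $P_i$ minus a symbol of $U_j$. So $W$ is a function of $(V'_T,X_J)$. For each value of $X_{T\cup J}$, the map $U_R\mapsto W$ is affine, and it is onto by Lemma~\ref{lem:unif}.

Given $X_{T\cup J}$, the tuple $(\Gamma X_j)_{j\in R}$ is in bijection with $r-1$ of its members together with $\Gamma F$. Those $r-1$ members are jointly uniform and independent of $\Gamma F$, so the tuple has conditional entropy $r\nu-\sigma$. Therefore $H(U_R|X_{T\cup J})$ is within $\sigma$ of the length of $U_R$ in bits. A surjective affine map cannot increase the gap between length and entropy. It follows that
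\begin{equation}\label{eq:down}
H(V'_T|X_{T\cup J})\ge\big(trN+k(N-1)\min(t,r)\big)e-\sigma .
\end{equation}
Subtract \eqref{eq:down} from \eqref{eq:up}. The last step carries at most $(m-1)^2e$ bits, so
\begin{align*}
I(X_J;V_T|X_T)&\le k(t-r)^+Ne+kte+(m-1)^2e+\sigma\\
&\le\frac{k(t-r)^+}{m-1}\,\nu+2m^2e+\sigma .
\end{align*}
If $m\in T$, conditioning on $F$ adds at most $H(F|V_T)$. This is $o(n)$ in general and $0$ for $p=1/2$. \hfill$\square$

\subsection{When every party gets the XOR}
\begin{thm}\label{thm:all}
Let $f$ be the XOR, $\mu=\mu_p$, $t,k\ge1$ and $t+k<m$.
\begin{enumerate}
\item[(a)] We have
\[
\frac{k(2t+k-m)^+}{m-1}\le\frac{\lambda^{\mathrm{all}}_{t,k}}{h(p)}\le\frac{k(2t+k+1-m)^+}{m}.
\]
\item[(b)] If $t+k=m-1$, the upper bound is exact: $\lambda^{\mathrm{all}}_{t,k}=kt\,h(p)/m$. In particular $\lambda^{\mathrm{all}}_{1,1}=h(p)/3$ for $m=3$.
\item[(c)] If $2t+k=m$ and $k\ge2$, then $\lambda^{\mathrm{all}}_{t,k}>0$.
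\end{enumerate}
\end{thm}
\begin{proof}
(a) The lower bound is Proposition~\ref{prop:converse}. For the upper bound, run the protocol of Theorem~\ref{thm:main} with $m+1$ parties, where the output party $P_{m+1}$ is fictitious and has input zero. Every message addressed to it is sent to all real parties instead. They can then compute its messages and its output themselves. The view of $T$ is equivalent to that of $T\cup\{m+1\}$ in the larger protocol. The sets $J$ and $R$ are unchanged, and so is the law of $(\Gamma X_j)_{j\in R}$ given $X_{T\cup J}$. The calculation above thus applies with $t+1$ and $m+1$ in place of $t$ and $m$.

(b) Here $(X_T,X_J,F)$ determines all inputs, so the leakage to $T$ equals $H(V_T|X_T,F)$. Let $M$ be the list of all messages, and put $g_\ell=H(M_\ell|M_1,\dots,M_{\ell-1},F)$. Expand $H(M|X_T,F)$ by the chain rule. The term of a message that touches $T$ is at most $H(M_\ell|V_T^{<\ell},F)$, and any other term is at most $g_\ell$. Hence
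\begin{equation}\label{eq:b}
H(M|X_T,F)\le H(V_T|X_T,F)+\sum_{T^c\to T^c}g_\ell .
\end{equation}
Average over all $T$ of size $t$. Since $|T^c|=k+1$, the last sum has mean $\frac{k(k+1)}{m(m-1)}H(M|F)$.

Given $F$, the inputs of any set $A$ of $m-1$ parties are independent and uniform, and they determine $M$. By Han's inequality \cite{han}, the mean of $H(X_T|M,F)$ over $t$-subsets $T$ of $A$ is at least $\frac t{m-1}H(X_A|M,F)$. So the mean of $I(M;X_T|F)$ is at most $\frac t{m-1}H(M|F)$, and the left side of \eqref{eq:b} has mean at least $\frac k{m-1}H(M|F)$. The mean leakage is therefore at least
\[
\Big(\frac{k}{m-1}-\frac{k(k+1)}{m(m-1)}\Big)H(M|F)=\frac{kt\,H(M|F)}{m(m-1)} .
\]
The view of any $m-1$ parties contains every message. Thus \eqref{eq:release}, applied to all $j\in[m]$, gives
\[
H(M)\ge\sum_\ell w_\ell({\sim}s_\ell)\ge mnh(p)-o(n).
\]
So $H(M|F)\ge(m-1)nh(p)-o(n)$, which proves (b).

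(c) For $1\le a<m$, let $\omega_a$ be the sum over $\ell$ of the average of $w_\ell(A)$ over the admissible sets $A$ of size $a$. Define $\omega'_a$ in the same way from $H(M_\ell|V_A^{<\ell},F)$. Both are nonincreasing in $a$. Put $\pi_a=\frac{a(m-a)}{m(m-1)}$. By the chain rule, the means of $\phi(A)$ and $H(V_A|X_A,F)$ over all $a$-sets are $\pi_a\omega_a$ and $\pi_a\omega'_a$. Their difference is the mean of $I(V_A;F|X_A)$, which is $nh(p)-o(n)$. Hence $\omega_a=\omega'_a+nh(p)/\pi_a-o(n)$.

Since $2t+k=m$, we have $\pi_t=\pi_{t+k}$. By Lemma~\ref{lem:balance} and \eqref{eq:cond}, the mean leakage is at least
\begin{align*}
\pi_t(\omega_t-\omega_{t+k})&\ge\pi_t(\omega_t-\omega_{t+1})\\
&\ge nh(p)\Big(1-\frac{\pi_t}{\pi_{t+1}}\Big)-o(n).
\end{align*}
Finally, $\pi_{t+1}-\pi_t=\frac{k-1}{m(m-1)}>0$.
\end{proof}

\section{Other functions and sources}
When $r>t$, a protected party in the mixing protocol receives $r$ symbols per round from $R$, and spends only $t$ of them on masks. The surplus can serve as private coins.

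\subsection{Coins from data}
\begin{definition}
A \emph{$t$-private protocol for $f$ with coin rate $\kappa$} works on inputs of some fixed length $n_0$. Each party independently draws a uniform element from a set of size at most $2^{\kappa n_0}$, and $P_m$ obtains $F$ without error. For each $T$ of size $t$, the law of the view of $T$, including its coins, depends on the inputs only through $(X_T,F_T)$.
\end{definition}

\begin{thm}\label{thm:coins}
Let $f$ and $\mu$ be arbitrary, let $2t+k<m$, and put
\[
u=\min_{|R|=r}\ \min_{\emptyset\ne B\subseteq R}\frac{H(\xi_B|\xi_{R^c},f)}{|B|}.
\]
If $f$ has a $t$-private protocol with coin rate
\[
\kappa<\frac{m-2t-k}{m-1}\,u,
\]
then $\lambda_{t,k}=0$.
\end{thm}

We use the following result on random binning \cite[Thm.~1]{yag}. Take $n$ independent copies of finite random variables $((\xi_j)_{j\in R},\zeta)$. Apply to the sequences $X_j$ independent, uniformly random maps $\gamma_j$ into bit strings of length at most $nu'$. If $|B|u'<H(\xi_B|\zeta)$ for every nonempty $B\subseteq R$, then $(\gamma_j(X_j))_{j\in R}$ is asymptotically uniform and independent of $\zeta^n$. That is, the total variation distance from the product law, averaged over the maps, tends to $0$.

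\begin{proof}[Proof of Theorem~\ref{thm:coins}]
Choose $u'<u$ with $\kappa<(r-t)u'/(m-1)$, and fix an integer $L\geq 2$. Cut the data into blocks $X^{(1)},\dots,X^{(L)}$ of a common length $n'$ divisible by $n_0$, leaving $O(1)$ letters over. Let $N=\lfloor n'u'/((m-1)e)\rfloor$.

Apply the binning result with $\zeta=(\xi_{R^c},f)$, and sum the distances over the finitely many sets $R$. We obtain fixed maps $\gamma_j:\{0,1\}^{n'}\to\F^{(m-1)N}$ such that, on each block and for every $R$ of size $r$, the hashes of the parties in $R$ are within $o(1)$ of being uniform and independent of $(X_{R^c},F)$.

For $\beta=1,\dots,L-1$, stage $\beta$ of the protocol is as follows.
\begin{enumerate}
\item The parties run the mixing protocol with seeds $U_j=\gamma_j(X_j^{(\beta)})$.
\item Each $P_j$ keeps the symbols
\[K_j=\big(Z_{ji}[\tau]:m<i\le m+r-t,\ \tau\in[N]\big).\]
\item They run $n'/n_0$ copies of the $t$-private protocol on block $\beta+1$. To get its coins, $P_j$ reads $K_j$ as an integer and reduces it modulo the number of possible coin values.
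\end{enumerate}
At the end, block $1$ and the leftover letters are sent to $P_m$ in the clear. The protocol is deterministic and makes no errors. The length $(r-t)Ne$ of $K_j$ exceeds $\kappa n'$ by $\Omega(n')$, so a uniform $K_j$ yields coins that are within $o(1)$ of uniform.

Fix $(T,J,R)$, and let $V'_T$ be the view of $T$ after the last stage. Let $Q$ consist of the symbols sent from $J$ to $T$ in the first step of the first round of each run of the mixing protocol. It is a function of $X_J$ of length $O(1)$. In a given run, let $E$ be all the other symbols that $T$ receives from outside.

We claim that if $U_R$ is uniform, then $(E,K_{J\cup R})$ is uniform for every value of $U_{T\cup J}$. To see this, apply Lemma~\ref{lem:unif} with the following choices in each round. For $j\in T$, take the symbols received from $R$. For $j\in J$, take the $t$ masks $Z_{ji}[\tau]$, $i\in T$, and the $r-t$ coin symbols. For $j\in R$, take the $r-t\le r-1$ coin symbols. The symbols of $E$ sent by $J$ are distinct masks shifted by fixed seed symbols, so the claim follows.

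A stage can be simulated from $(X_T,F_T,Q)$. Draw $E$ uniformly, and compute the rest of the coalition's view of the mixing protocol, including its coins. Then sample its view of the $t$-private protocol from the conditional law given its inputs, outputs and coins.

We replace the real stages by simulated ones in the order $\beta=1,\dots,L-1$, and follow the law of $(X_{T\cup J},F,V'_T)$. Suppose that the stages before $\beta$ are simulated. The stages after $\beta$ use only later blocks. So $X_R^{(\beta)}$ now enters only through $F$ and the seeds $U_R$ of stage $\beta$. Since the blocks are independent, replacing these seeds by fresh uniform ones changes the law by $o(1)$. By the claim, $(E,K_{J\cup R})$ is then uniform and independent of all the data. By $t$-privacy, stage $\beta$ now agrees with its simulation up to a further $o(1)$.

When all stages are simulated, $I(X_J;V'_T|X_T,F_T,Q)=0$. A change of $\epsilon$ in total variation changes a conditional entropy of $X_J$ by at most $\epsilon kn+1$. So this mutual information is $o(n)$ in the real protocol. Removing $Q$ from the conditioning costs $O(1)$ bits, and the final transmission adds at most $mn/L+O(1)$. Thus $\lambda_{t,k}\le m/L$ for every $L$.
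\end{proof}

\subsection{The real summation function}
\begin{cor}\label{cor:real}
Let the input bits be independent and uniform, let $f=\xi_1+\dots+\xi_m$ over the integers, and let $t,k\ge1$ and $t+k<m$.
\begin{enumerate}
\item[(a)] If $2t+k+4t\log(2m)\le m$, then $\lambda_{t,k}=0$.
\item[(b)] If $2t\ge m+2$, then $\lambda_{t,k}>0$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) We use packed secret sharing \cite{fy}. Take a prime $q$ with $m\le q<2m$. Each party forms a polynomial of degree less than $m$ over $\F_q$. Its lowest $t$ coefficients are uniform, and the other $m-t$ are input bits. The party sends the value at $i$ to $P_i$, and each $P_i$ sends the sum of its $m$ values to $P_m$. Then $P_m$ interpolates the sum of the polynomials and subtracts its own. As $q>m-1$, this yields $F$.

Any $t$ values of a party's polynomial are jointly uniform, whatever its input. The sum of the polynomials is determined by $F$ and any $t$ of its values. So the protocol is $t$-private, with $\kappa=t\log q/(m-t)$.

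Given their sum, the bits $\xi_R$ are exchangeable and have entropy at least $r-\log(r+1)$. Han's inequality gives $u\ge1-\log(r+1)/r$. The hypothesis says that $r-t\ge4t\log(2m)$. It implies $r\ge6$, hence $u\ge1/2$, and it also implies $t<m/2$. Therefore
\[
(m-1)\kappa<2t\log(2m)\le(r-t)u,
\]
and Theorem~\ref{thm:coins} applies.

(b) As $\lambda_{t,k}$ is nondecreasing in $k$, we may take $k=1$. Then $m-1=t+r$ and $t-r\ge3$. In Proposition~\ref{prop:converse} we have $\eta=1$ and $\delta=1-\mathbb{E}\,h(\theta)$, where $\theta$ is the mean of $r+1$ independent uniform bits. The inequality $h(x)\ge4x(1-x)$ gives $\delta\le\mathbb{E}(1-2\theta)^2=1/(r+1)$. Hence
\[
\lambda_{t,1}\ge\frac{t-r}{t+r}-\frac1{r+1}=\frac{r(t-r-2)}{(t+r)(r+1)}>0. \qedhere
\]
\end{proof}

\section{Open problems}
We do not know whether the upper bound of Theorem~\ref{thm:all}(a) is always exact. The only case in which we cannot decide whether $\lambda^{\mathrm{all}}_{t,k}$ vanishes under $\mu_p$ is $k=1$, $m=2t+1\ge5$. For the real sum and $k=1$, Corollary~\ref{cor:real} places the largest tolerable coalition between order $m/\log m$ and about $m/2$, and its true size is open. Finally, Proposition~\ref{prop:converse} and Theorem~\ref{thm:coins} apply to every source, but outside the family $\mu_p$ they do not in general determine the optimal leakage of the XOR, even for independent biased bits.

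\end{document}
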